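# Saturation of Gaussian Pre-marginalized Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-variable graph is saturated if it induces every non-degenerate Gaussian distribution on its visible variables. Saremi (2023) showed that an mDAG with at least three visible variables and no edges between them is never saturated. In this article, we sharpen and extend that theorem. For every pre-marginalized DAG (pmDAG) without such edges, we read off an integer $d$ and prove that the worst-case Kullback-Leibler error at condition number $\kappa$ is $\frac d2\ln\kappa+O(1)$. The graph is saturated exactly when $d=0$. Then, we determine exactly which Gaussian distributions are induced by the mDAGs of this class, and we give conditions for their marginal stability. Finally, we allow edges between visible variables. We prove that deciding saturation becomes $\forall\exists\mathbb R$-complete, and that it is equally hard to distinguish zero worst-case error from infinite worst-case error.

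## 1 Introduction

Margins of Bayesian networks describe observed variables that have unobserved common causes. When the latent variables are unrestricted, these margins are represented by mDAGs (Evans, 2016). In an mDAG, a latent root is discarded whenever another root points to all of its children.

For scalar Gaussian latent variables, discarding such a root can shrink the model. Saremi (2023, Theorem 17 and Corollary 18) established this for correlation scenarios, which are graphs without edges between visible variables. On $n\ge3$ visible variables, every mDAG correlation scenario misses some Gaussian distribution. That theorem motivates pmDAGs, which retain all roots. It does not say which pmDAGs are saturated, how large the loss is, which distributions are missed, or what happens in the presence of directed edges.

We improve the theorem in three directions:

(i) We characterize the saturated pmDAG correlation scenarios. For all the others, we determine the worst-case error up to an additive constant (Theorem 6).

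(ii) We give a condition under which discarding roots loses nothing (Theorem 9). It yields the exact set of distributions induced by mDAG correlation scenarios (Corollary 10). When roots have at most three children, it yields a complete classification of the stable ones (Theorem 11).

(iii) We settle the complexity of saturation for general mDAGs and pmDAGs, with an infinite gap in the error (Theorem 12). On the way, we prove that deciding whether almost every real partial matrix with a given pattern has a completion of rank at most three is $\forall\exists\mathbb R$-complete (Theorem 14).

Several earlier works are close to ours. The staircase count and the column-by-column construction behind (i) appear, for square factors, in the identification theory of Rubio-Ramírez et al. (2010). Drton et al. (2023) study the dimension of the same models. Drton and Yu (2010) prove convexity when every face of a simplicial complex has its own latent variable, and they analyze cycles in detail. Theorem 9 generalizes their convexity result, using a duality argument known from quantum detection (Eldar et al., 2003).

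Completion of almost all partial matrices is the subject of typical ranks (Bernstein et al., 2020; Dressler and Krone, 2020). Bernstein et al. exhibit a pattern where a negative discriminant obstructs real completion. We combine an obstruction of this kind with von Staudt's constructions, as used by Mnëv (1988) and Shor (1991). Hardness over the reals is known for identification from a given covariance matrix (Dörfler et al., 2024). In our problem the input is only a graph, so a reduction cannot prescribe any numerical entry.

### 1.1 Outline

§2 We define the graphs, their Gaussian models, and the worst-case error.

§3 We compute the worst-case error of every correlation scenario.

§4 We study marginal stability and identify the distributions that mDAG correlation scenarios miss.

§5 We allow directed edges and prove the completeness theorem.

§6 We conclude with open questions. The longest proof is in Appendix B.

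## 2 Preliminaries

We write $\mathbf I$ for the identity matrix and $P_U$ for the orthogonal projection onto a subspace $U$. The notation $A\succeq0$ (resp. $A\succ0$) means that $A$ is positive semi-definite (resp. definite). For a set $S$ of coordinates, $\mathbb R^S$ is the space of vectors supported in $S$. Appendix A summarizes the remaining notation.

### 2.1 Graphical Definitions

**Definition 1 (pmDAG, mDAG)** *A* pmDAG *$\mathfrak G$ is a DAG whose roots are latent and whose other nodes, $V=\{1,\dots,n\}$, are visible. It is an* mDAG *if $\mathrm{ch}(h)\not\subseteq\mathrm{ch}(h')$ for all distinct roots $h,h'$, where $\mathrm{ch}$ denotes the set of children. It is a* correlation scenario *if no edge joins two visible nodes.*

Deleting a root whose children are all children of another root is called *coalescence*.

### 2.2 Probabilistic Definitions

The roots are independent standard Gaussian variables. Each visible variable is a linear function of its parents plus an independent private Gaussian noise.

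**Definition 2 (Gaussian model)** *The* model *$\mathfrak M(\mathfrak G)$ is the set of matrices*

$$\Sigma=(\mathbf I-B)^{-1}\Big(\sum_h\gamma_h\gamma_h^\top+D\Big)(\mathbf I-B)^{-\top}.\tag{1}$$

*Here $h$ ranges over the roots, $\gamma_h\in\mathbb R^{\mathrm{ch}(h)}$, the matrix $D\succeq0$ is diagonal, and $B_{ij}=0$ unless $j$ points to $i$.*

These are the covariance matrices of the marginal Gaussian model in Saremi (2023). We measure fit by the loss used there:

$$\mathrm{KL}(\Sigma\,\|\,\hat\Sigma)=\tfrac12\sum_{i=1}^n(\mu_i-1-\ln\mu_i),\tag{2}$$

where the $\mu_i$ are the eigenvalues of $\hat\Sigma^{-1}\Sigma$. The value is infinite if $\Sigma$ is singular.

**Definition 3 (saturation, worst-case error)** *$\mathfrak G$ is* saturated *if $\mathfrak M(\mathfrak G)$ contains every positive definite matrix. For $1\le\kappa\le\infty$, its* worst-case error *is*

$$\mathrm{err}_{\mathfrak G}(\kappa):=\sup_{\hat\Sigma}\ \inf_{\Sigma\in\mathfrak M(\mathfrak G)}\mathrm{KL}(\Sigma\,\|\,\hat\Sigma),$$

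*where $\hat\Sigma\succ0$ ranges over the matrices of condition number at most $\kappa$.*

If this error is positive, the model misses a non-empty open set of positive definite matrices.

**Lemma 4** *If some subspace $U$ is the range of no matrix in the closure of $\mathfrak M(\mathfrak G)$, then $\mathrm{err}_{\mathfrak G}(\infty)=\infty$.*

**Proof** Otherwise, there are $\Sigma_k\in\mathfrak M(\mathfrak G)$ at bounded divergence from $\hat\Sigma_k=P_U+\mathbf I/k$. By Equation 2, $c^{-1}\hat\Sigma_k\preceq\Sigma_k\preceq c\hat\Sigma_k$ for a constant $c$. A limit point of the $\Sigma_k$ lies between $c^{-1}P_U$ and $cP_U$, so its range is $U$. ■

## 3 Saturation of Correlation Scenarios

In this section and the next, $\mathfrak G$ is a correlation scenario. We list the child sets of its roots, with repetitions, together with the $n$ singletons that represent the private noises. We sort this list as $S_1,S_2,\dots$, so that the sizes $s_j=|S_j|$ are non-increasing. Then

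$$\mathfrak M(\mathfrak G)=\Big\{\sum_ja_ja_j^\top\ \Big|\ a_j\in\mathbb R^{S_j}\Big\}.\tag{3}$$

This set is closed, because the trace of the sum bounds every $\|a_j\|^2$.

**Definition 5 (deficiency)** *The* deficiency *of $\mathfrak G$ is $d:=\max_{1\le j\le n}(n-j+1-s_j)$.*

The term $j=1$ shows that $d\ge0$.

**Theorem 6** *A correlation scenario is saturated iff $d=0$, that is, iff $s_j\ge n-j+1$ for all $j\le n$. Moreover, there is a constant $c_n$, depending only on $n$, such that for all $1\le\kappa<\infty$,*

$$\tfrac d2\ln\kappa-c_n\ \le\ \mathrm{err}_{\mathfrak G}(\kappa)\ \le\ \tfrac d2\ln\kappa .$$

**Proof** (a) *Upper bound.* Let $A\succeq0$ have rank $k>d$, and put $j=k-d$. Then $s_j\ge n-k+1$, so the range of $A$ contains a non-zero $a_j\in\mathbb R^{S_j}$. Scale it so that $a_j^\top A^+a_j=1$, where $A^+$ is the pseudo-inverse. The matrix $A-a_ja_j^\top$ is positive semi-definite of rank $k-1$.

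Repeating this step uses each index at most once. Hence every $A\succeq0$ is a member of $\mathfrak M(\mathfrak G)$ plus some $N\succeq0$ of rank at most $d$. In particular, $d=0$ implies saturation.

Apply this to $A=\hat\Sigma-\lambda\mathbf I$, where $\lambda$ is the least eigenvalue of $\hat\Sigma$. The private noises absorb $\lambda\mathbf I$, so $\Sigma=\hat\Sigma-N$ belongs to the model. Since $\lambda\mathbf I\preceq\Sigma\preceq\hat\Sigma$, all the $\mu_i$ lie in $[1/\kappa,1]$. At most $d$ of them differ from $1$. Equation 2 gives the upper bound.

(b) *Lower bound.* Assume $d\ge1$, and let $j$ attain the maximum in Definition 5. Put $k=n-s_j=d+j-1$, so that $1\le k\le n-1$. Let $U$ consist of the vectors $(g(1),\dots,g(n))$ for polynomials $g$ of degree less than $k$.

Every non-zero vector of $U$ has more than $s_j$ non-zero coordinates. By compactness, there is a $C\ge1$, depending only on $n$, such that $\|a\|^2\le C\|P_{U^\perp}a\|^2$ whenever $a$ has at most $s_j$ non-zero coordinates.

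Take $\hat\Sigma=P_U+\kappa^{-1}P_{U^\perp}$. Let $\Sigma\succ0$ be as in Equation 3, and put $\tau=\mathrm{tr}(\hat\Sigma^{-1}\Sigma)$. Then

$$\sum_{i\ge j}\|a_i\|^2\le C\sum_i\|P_{U^\perp}a_i\|^2\le C\tau/\kappa .$$

The vectors $x\in U$ orthogonal to $a_1,\dots,a_{j-1}$ form a space of dimension at least $d$. They satisfy $x^\top\Sigma x\le(C\tau/\kappa)\,x^\top\hat\Sigma x$. By the Courant-Fischer theorem, $d$ of the $\mu_i$ are at most $C\tau/\kappa$. The others are at most $\tau$. Therefore,

$$2\,\mathrm{KL}(\Sigma\,\|\,\hat\Sigma)\ge d\ln(\kappa/C)+\tau-n-n\ln\tau\ge d\ln\kappa-n\ln(Cn).$$

This proves the lower bound, and it shows that $\mathfrak G$ is not saturated. ■

**Corollary 7** *Every mDAG correlation scenario with $n\ge3$ satisfies $\mathrm{err}_{\mathfrak G}(\kappa)\ge\frac12\ln\kappa-c_n$.*

**Proof** If $d=0$, then $S_1=V$ and $s_2\ge2$. Both $S_1$ and $S_2$ would be child sets of roots, with $S_2\subseteq S_1$. This is impossible in an mDAG. ■

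Corollary 7 contains Theorem 17 and Corollary 18 of Saremi (2023), and our proof does not use them.

## 4 Marginal Stability of Correlation Scenarios

We now ask when coalescence leaves the model unchanged.

**Definition 8 (stability)** *A correlation scenario is* stable *if adding any number of roots, each with its children inside an existing child set, does not change its model.*

Let $\mathfrak K(\mathfrak G)$ be the cone of sums $\sum_jA_j$, where $A_j\succeq0$ is supported in $S_j\times S_j$. Each $A_j$ is a sum of at most $s_j$ matrices of rank one. Thus $\mathfrak G$ is stable iff $\mathfrak M(\mathfrak G)=\mathfrak K(\mathfrak G)$.

**Theorem 9 (pointer condition)** *Suppose that one can choose a* pointer *$\pi_j$ in each non-empty $S_j$ with the following property. For every non-empty subset $F$ of a listed set, some $j$ satisfies $\pi_j\in F\subseteq S_j$. Then $\mathfrak G$ is stable.*

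**Proof** We discard the empty sets. Since $\mathfrak M(\mathfrak G)$ is closed, it suffices to treat a matrix $\Sigma\in\mathfrak K(\mathfrak G)$ that has a decomposition with every block positive definite on its $S_j$.

Among all decompositions $\Sigma=\sum_jA_j$, maximize $\sum_j(A_j)_{\pi_j\pi_j}$. This semi-definite program has a compact feasible set and a strictly feasible point. By strong duality, there are an optimum $(A_j)$ and a symmetric matrix $Y$ such that, as matrices indexed by $S_j$,

$$Z_j:=Y_{S_jS_j}-e_{\pi_j}e_{\pi_j}^\top\succeq0,\qquad Z_jA_j=0 .$$

Let $x\in\mathbb R^{S_j}$ be non-zero, with support $F$. Choose $i$ with $\pi_i\in F\subseteq S_i$. Then $x^\top Yx\ge x_{\pi_i}^2>0$. Hence $Y_{S_jS_j}\succ0$, and the kernel of $Z_j$ has dimension at most one. Every $A_j$ therefore has rank at most one, so $\Sigma\in\mathfrak M(\mathfrak G)$. ■

If the list contains every non-empty face of a simplicial complex, any choice of pointers works. This recovers the convexity theorem of Drton and Yu (2010, Theorem 2.1). The pointer condition also applies to mDAGs, where no two child sets are nested.

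A matrix has *factor width* at most $k$ if it is a sum of positive semi-definite matrices, each supported on at most $k$ indices (Boman et al., 2005).

**Corollary 10** *Let $n\ge3$. A covariance matrix is induced by some mDAG correlation scenario iff at least one of the following holds:*

*(a) it equals $aa^\top+D$ for a vector $a$ and a diagonal matrix $D\succeq0$;*

*(b) it has factor width at most $n-1$.*

*All matrices in (b) are induced by the single mDAG $\mathfrak B_n$ with child sets $V\setminus\{i\}$, $i\in V$.*

**Proof** If a root points to all of $V$, it is the only root, and the model is the set in (a). Otherwise, the model is contained in the set in (b).

In $\mathfrak B_n$, give $V\setminus\{i\}$ the pointer $i+1$ modulo $n$. For every non-empty proper subset $F$ of $V$, some $i\notin F$ has $i+1\in F$. By Theorem 9, $\mathfrak M(\mathfrak B_n)=\mathfrak K(\mathfrak B_n)$, which is the set in (b). ■

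Next, call a child set of size three a *triangle*, and call its two-element subsets its *sides*. The *incidence graph* is the bipartite graph that joins each triangle to its three sides.

**Theorem 11** *An mDAG correlation scenario whose roots have at most three children is stable iff every connected component of its incidence graph contains a cycle.*

**Proof** Suppose that every component contains a cycle, and fix one cycle in each. Give every node a successor. On the cycle, this is the next node. Elsewhere, it is a neighbor closer to the cycle. No two nodes are successors of each other.

Let the pointer of a triangle be the vertex opposite its successor, and choose the other pointers arbitrarily. The successor of a side $F$ is a triangle whose own successor is a different side. The pointer of that triangle thus lies in $F$. Every other non-empty subset of a listed set is itself listed. Theorem 9 applies.

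Conversely, suppose that a component is a tree with $t$ triangles. It has $3t$ edges and hence $2t+1$ sides. Summing over these sides, the matrices

$$\Sigma=\sum_{\{i,k\}}\omega_{ik}(e_i-e_k)(e_i-e_k)^\top,\qquad\omega_{ik}>0,$$

form a $(2t+1)$-dimensional subset of $\mathfrak K(\mathfrak G)$.

Let the symmetric matrix $Y$ have ones on the diagonal and on these sides, and zeros elsewhere. Then $\mathrm{tr}(Y\Sigma)=0$. The block $Y_{S_jS_j}$ is the all-ones matrix for the $t$ triangles. It is the identity for every other $S_j$, since in an mDAG no side is a child set.

Consequently, if $\Sigma$ has the form in Equation 3, only the vectors of the $t$ triangles can be non-zero, and each has coordinate sum zero. This leaves $2t$ parameters, whose polynomial image cannot cover a set of dimension $2t+1$. ■

The unstable mDAG in Example 2 of Saremi (2023) is the case of a single triangle.

## 5 Saturation with Directed Edges

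The absence of directed edges is essential in Corollary 7.

**Example 1** *Add the edge $1\to2$ to $\mathfrak B_n$. Given $\Sigma\succ0$, choose $B_{21}$ so that $\Omega=(\mathbf I-B)\Sigma(\mathbf I-B)^\top$ has $\Omega_{21}=0$. The first column of the Cholesky factor of $\Omega$ vanishes at index $2$, and the other columns vanish at index $1$. By Corollary 10, $\Omega\in\mathfrak M(\mathfrak B_n)$. Hence this mDAG is saturated.*

### 5.1 Problem Definition

The *saturation problem* asks whether a given graph is saturated. The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\ \varphi(x,y)$ over the reals, with $\varphi$ quantifier-free. It contains both NP and coNP.

We use one result of Schaefer and Štefankovič (2024, Corollary 1.3). Deciding such sentences remains $\forall\exists\mathbb R$-complete when all variables range over $[-1,1]$ and $\varphi$ is built from non-strict polynomial inequalities by conjunctions and disjunctions.

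We rescale the variables to $[0,1]$. An inequality $g\le0$ holds iff $g+(1+g^2)\eta=0$ for some $\eta\in[0,1]$. Conjunctions of equations become sums of squares, and disjunctions become products. We may therefore start from a sentence

$$\Phi:\qquad\forall x\in[0,1]^\ell\ \ \exists y\in[0,1]^q:\quad f(x,y)=0,\tag{4}$$

where $f$ is given by a circuit of additions and multiplications with constants $0,\pm1$.

**Theorem 12** *The saturation problem is $\forall\exists\mathbb R$-complete, both for pmDAGs and for mDAGs. More precisely, from $\Phi$ one can construct in polynomial time an mDAG $\mathfrak G$ such that:*

*(a) if $\Phi$ is true, then $\mathfrak G$ is saturated;*

*(b) if $\Phi$ is false, then $\mathrm{err}_{\mathfrak G}(\infty)=\infty$;*

*(c) in both cases, $\mathfrak M(\mathfrak G)$ contains a neighborhood of $\mathbf I$.*

*The same holds with a pmDAG in which no directed path contains three visible nodes.*

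By (c), the constructed models satisfy no equality constraint. By (b), the hardness survives if we ignore null sets or accept any finite error. Unless NP = coNP, neither saturation nor its failure has graphical certificates that can be checked in polynomial time.

The proof has two stages, which occupy the next two subsections.

### 5.2 From Sentences to Patterns

**Definition 13 (pattern)** *A* pattern *is a bipartite graph $H=(\mathsf I,\mathsf J,E)$ with rows $\mathsf I$, columns $\mathsf J$, and $E\subseteq\mathsf I\times\mathsf J$. We let $\mathrm{Comp}(H)\subseteq\mathbb R^E$ be the set of restrictions to $E$ of real matrices of rank at most three.*

**Theorem 14** *From $\Phi$ one can construct in polynomial time a pattern $H$, with all column degrees at least two, such that $\mathrm{Comp}(H)$ is dense in $\mathbb R^E$ iff $\Phi$ is true.*

**Proof** The proof is given in Appendix B. ■

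Density is itself a $\forall\exists$ statement. In the terminology of Bernstein et al. (2020), it is thus $\forall\exists\mathbb R$-complete to decide whether all typical ranks of a pattern are at most three.

### 5.3 From Patterns to pmDAGs

**Definition 15 (pmDAG of a pattern)** *The pmDAG $\mathfrak G_H$ has visible nodes $X=\{X_j\}_{j\in\mathsf J}$ and $Y=\{Y_i\}_{i\in\mathsf I}$. It has an edge $X_j\to Y_i$ for each $(i,j)\notin E$. Its roots are:*

*(a) three roots with child set $X\cup Y$;*

*(b) $|\mathsf J|$ roots with child set $X$, and $|\mathsf I|$ roots with child set $Y$;*

*(c) for each $(i,j)\in E$, one root with child set $S_{ij}=\{X_j,Y_i\}\cup\mathrm{ch}(X_j)$.*

Let $\mathfrak M_0$ be the model obtained without the roots in (c). Here $(\mathbf I-B)^{-1}=\mathbf I+B$, and this matrix maps each $\mathbb R^{S_{ij}}$ onto itself. Therefore,

$$\mathfrak M(\mathfrak G_H)=\Big\{\Sigma_0+\sum_{(i,j)\in E}c_{ij}c_{ij}^\top\ \Big|\ \Sigma_0\in\mathfrak M_0,\ c_{ij}\in\mathbb R^{S_{ij}}\Big\}.\tag{5}$$

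When $\Sigma_{XX}\succ0$, we write $R(\Sigma)=\Sigma_{YX}\Sigma_{XX}^{-1}$ for the regression matrix. The next lemma uses the familiar latent representation of a low-rank cross-covariance (Wegelin et al., 2006).

**Lemma 16** *(a) If $\Sigma\in\mathfrak M_0$ and $\Sigma_{XX}\succ0$, then $R(\Sigma)|_E\in\mathrm{Comp}(H)$.*

*(b) If $\Sigma\succ0$ and $R(\Sigma)|_E\in\mathrm{Comp}(H)$, then $\Sigma\in\mathfrak M_0$.*

**Proof** The matrix $\Omega=(\mathbf I-B)\Sigma(\mathbf I-B)^\top$ satisfies $\Omega_{YX}=(R(\Sigma)-B_{YX})\Sigma_{XX}$.

(a) Only three roots contribute to $\Omega_{YX}$, and $B_{YX}$ vanishes on $E$. Thus $R(\Sigma)-B_{YX}$ is a completion of rank at most three.

(b) Choose $B$ so that $\Omega_{YX}$ has rank at most three. In the block Cholesky factor $\begin{bmatrix}F&0\\K&F'\end{bmatrix}$ of $\Omega$, the block $K$ has the same rank. After an orthogonal transformation of the first $|\mathsf J|$ columns, at most three columns of $K$ are non-zero. Assign the corresponding columns of the factor to the roots in Definition 15 (a). Every other column is supported in $X$ or in $Y$, and can be assigned to a root in Definition 15 (b). ■

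The roots in Definition 15 (c) turn density into exact saturation.

**Lemma 17** *Suppose that all columns of $H$ have degree at least two. If $\mathrm{Comp}(H)$ is dense, then $\mathfrak G_H$ is saturated. Otherwise, $\mathrm{err}_{\mathfrak G_H}(\infty)=\infty$. In both cases, the model contains a neighborhood of $\mathbf I$.*

**Proof** (i) *The dense case.* Let $\Sigma\succ0$. For a matrix $\gamma$ supported on $E$, put

$$c_{ij}=\alpha e_{X_j}+\gamma_{ij}e_{Y_i},\qquad\Sigma(\gamma)=\Sigma-\sum_{(i,j)\in E}c_{ij}c_{ij}^\top .$$

Fix $\alpha>0$ so small that $\Sigma(0)\succ0$. The $XX$ block of $\Sigma(\gamma)$ is a matrix $A\succ0$ that does not depend on $\gamma$, and

$$R(\Sigma(\gamma))=(\Sigma_{YX}-\alpha\gamma)A^{-1}.$$

The affine map $\gamma\mapsto R(\Sigma(\gamma))|_E$ is a bijection of $\mathbb R^E$. Indeed, in each row its linear part is $-\alpha$ times a principal submatrix of $A^{-1}\succ0$. By density, some arbitrarily small $\gamma$ is mapped into $\mathrm{Comp}(H)$. For small $\gamma$, we have $\Sigma(\gamma)\succ0$. Lemma 16 (b) and Equation 5 give $\Sigma\in\mathfrak M(\mathfrak G_H)$.

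(ii) *A neighborhood of $\mathbf I$.* Fix an $\alpha$ that is suitable for $\Sigma=\mathbf I$. The solution $\gamma$ of $R(\Sigma(\gamma))|_E=0$ depends continuously on $\Sigma$ and vanishes at $\Sigma=\mathbf I$. Since $0\in\mathrm{Comp}(H)$, the conclusion of (i) holds for all $\Sigma$ near $\mathbf I$, without any density assumption.

(iii) *The non-dense case.* Choose $M$ outside the closure of $\mathrm{Comp}(H)$, with all entries non-zero. Extend it by zeros to a matrix $R^*$, and put $U=\{(x,R^*x)\mid x\in\mathbb R^{\mathsf J}\}$.

Suppose that a sequence in the model converges to a matrix $\Sigma^*$ with range $U$. The summands in Equation 5 are positive semi-definite and hence bounded, so we may assume that they converge too. The limit of $c_{ij}$ lies in $U\cap\mathbb R^{S_{ij}}$. It therefore has the form $(\alpha e_j,\alpha R^*e_j)$.

There is an $i'\ne i$ with $(i',j)\in E$. Since $Y_{i'}\notin S_{ij}$ and $R^*_{i'j}\ne0$, we obtain $\alpha=0$. Thus $\Sigma^*$ is a limit of members of $\mathfrak M_0$.

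Because its range is $U$, we have $\Sigma^*_{XX}\succ0$ and $R(\Sigma^*)=R^*$. Lemma 16 (a) now places $M$ in the closure of $\mathrm{Comp}(H)$, a contradiction. Lemma 4 completes the proof. ■

**Proof of Theorem 12** Saturation means that, for every lower triangular $F$ with positive diagonal, there are parameters with

$$(\mathbf I-B)FF^\top(\mathbf I-B)^\top=\sum_h\gamma_h\gamma_h^\top+D.$$

Hence the problem belongs to $\forall\exists\mathbb R$. Theorem 14 and Lemma 17 give the assertion for pmDAGs.

To obtain an mDAG, enumerate the roots of $\mathfrak G_H$ as $h_1,\dots,h_m$ and add visible nodes $Z_1,\dots,Z_m$. The parents of $Z_k$ are $h_k$, all of $X\cup Y$, and $Z_1,\dots,Z_{k-1}$. Each root now has a child that no other root has, so the graph is an mDAG.

The margin of the new model on $X\cup Y$ is $\mathfrak M(\mathfrak G_H)$. Conversely, every positive definite matrix whose margin lies in $\mathfrak M(\mathfrak G_H)$ belongs to the new model. To see this, give the edges $h_k\to Z_k$ weight zero and regress each $Z_k$ on its visible parents. This proves (a) and (c). Marginalization does not increase the KL divergence, which proves (b). ■

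**Remark 18** *Theorems 6 and 12 also hold if the private noise variances must be strictly positive. The lower bounds pass to the smaller model. In the constructions, one first subtracts a small multiple of $\mathbf I$ from the matrix to be factored.*

## 6 Concluding Notes

For correlation scenarios, the sizes of the child sets determine both saturation and the growth of the worst-case error. Stability depends on how the child sets overlap. Once directed edges are allowed, saturation is as hard as deciding arbitrary $\forall\exists$ sentences over the reals.

Two questions remain open here. We have classified the stable mDAG correlation scenarios only for roots with at most three children. For larger child sets, we have proved only that the pointer condition is sufficient. We also do not know whether Theorem 14 holds with rank two in place of rank three.

## Appendix A. Summary of Notation

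| Notation | Description | First appearance |
|---|---|---|
| $\mathfrak M(\mathfrak G)$ | Gaussian model | Def. 2 |
| $\mathrm{err}_{\mathfrak G}(\kappa)$ | worst-case error | Def. 3 |
| $S_j$, $s_j$ | sorted child sets and singletons, and their sizes | §3 |
| $d$ | deficiency | Def. 5 |
| $\mathfrak K(\mathfrak G)$ | cone of sums of semi-definite blocks | §4 |
| $\mathrm{Comp}(H)$ | partial matrices completable to rank at most three | Def. 13 |
| $\mathfrak G_H$ | pmDAG of the pattern $H$ | Def. 15 |

## Appendix B. Lemmata and Theorems

This appendix proves Theorem 14. We first encode $\Phi$ by collinearities. We then enforce these by a pattern whose entries are arbitrary.

### B.1 Collinearity Systems

A *collinearity system* consists of finitely many *labels*, a subset of labels called *anchors*, and a list of triples of distinct labels. A *solution* places the labels in the real projective plane so that every listed triple is collinear. Different labels may occupy the same point.

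**Lemma 19** *From $\Phi$ one can construct in polynomial time a collinearity system such that:*

*(a) if $\Phi$ is true, every placement of the anchors in a dense open set extends to a solution in which each triple spans a line;*

*(b) if $\Phi$ is false, some placement of the anchors extends to no solution.*

**Proof** The anchors are $O,A,B,C,Q_1,\dots,Q_\ell$. Call a placement *admissible* if $O,A,B,C$ are in general position and $Q_i\ne O$ for all $i$. The admissible placements form a dense open set. For such a placement, choose coordinates with

$$O=(0:0:1),\quad A=(1:0:0),\quad B=(0:1:0),\quad C=(1:1:1).$$

Write $(s,t)$ for $(s:t:1)$, and represent the number $t$ by the point $[t]=(t,t)$. Thus $[0]=O$ and $[1]=C$.

A *step* $p=p_1p_2\wedge p_3p_4$ introduces a new label $p$ and the triples $\{p_1,p_2,p\}$ and $\{p_3,p_4,p\}$. In every step below, $p_1\ne p_2$, $p_3\ne p_4$, and the two lines are distinct, for all values of the arguments. Each step therefore has exactly one solution, and both of its triples span a line.

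For arithmetic, we use the steps

$$(s,t)=[s]B\wedge[t]A,\qquad[s]=(s,t)B\wedge OC,\qquad[t]=(s,t)A\wedge OC,$$

$$\infty_t:=(1:t:0)=O(1,t)\wedge AB,\qquad(s,ts+c)=(0,c)\infty_t\wedge[s]B,$$

together with $(-1,0)=(0,1)\infty_1\wedge OA$. They produce $[-1]$, and they produce $[ts+c]$ from $[t]$, $[s]$ and $[c]$. Hence they evaluate any circuit with a bounded number of steps per gate.

To obtain bounded variables, start from any point $N=(\alpha:\beta:0)$ on $AB$ and construct

$$\begin{aligned}
N_1&=ON\wedge CB=(\alpha:\beta:\alpha),\\
N_2&=\infty_1N_1\wedge CA=(2\alpha-\beta:\alpha:\alpha),\\
N_3&=(2,0)N_2\wedge AB=(-\beta:\alpha:0),\\
N_4&=ON\wedge(1,0)N_3=(\alpha^2:\alpha\beta:\alpha^2+\beta^2).
\end{aligned}$$

Each of the first three steps projects one line onto another from a center on neither line. The last step intersects two perpendicular affine lines. From $N_4$ we obtain $[\chi(N)]$, where $\chi(N)=\alpha^2/(\alpha^2+\beta^2)$. The map $\chi$ sends the line $AB$ onto $[0,1]$.

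For $x_i$, apply this construction to $N=OQ_i\wedge AB$. For $y_i$, apply it to a new label $N$ with the triple $\{A,B,N\}$. Finally, construct $[f(x,y)]$ as a new label and add the triple $\{O,A,[f(x,y)]\}$. This triple is collinear iff $f(x,y)=0$.

An admissible placement determines $x$, and every $x\in[0,1]^\ell$ occurs. The placement extends to a solution iff $f(x,y)=0$ for some $y\in[0,1]^q$. In every such solution, each triple contains two distinct points. ■

### B.2 The Pattern

Given the system of Lemma 19, we construct $H$ as follows.

1. Take rows $a_1,\dots,a_4$ and columns $b_1,\dots,b_4$. Join all pairs except $(a_4,b_4)$.
2. Make every label a row. Join each anchor to $b_1,b_2,b_3$, and join every other label to $b_4$.
3. For each triple $T$, add a column $v=v_T$ joined to its three labels.
4. For each triple, also add a *gadget* with new columns $z,z',u$, new rows $w,g_1,g_2,g_3$, and the following edges.

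| Row | Joined to |
|---|---|
| $a_1$ | $z'$ |
| $a_2$ | $z$ |
| $a_3$ | $z,z'$ |
| $a_4$ | $u$ |
| $w$ | $b_1,b_2,z,z'$ |
| each $g_i$ | $v,z,z',u$ |

Every column has degree at least two. A vector $M\in\mathbb R^E$ belongs to $\mathrm{Comp}(H)$ iff it has a *realization*. This is an assignment of vectors in $\mathbb R^3$ to the rows and columns such that $\langle i,j\rangle=M_{ij}$ for $(i,j)\in E$. We use the same letter for a vertex and its vector.

The gadget works as follows. If the three labels of $T$ are nearly collinear, then $v$ is typically very large. For almost all entries, the gadget accepts such a $v$. For suitable entries, it rejects the value that $v$ must approach when the labels stay away from collinearity.

To derive its equations, assume that the block of $M$ on $\{a_1,a_2,a_3\}\times\{b_1,b_2,b_3\}$ is invertible. By a change of basis, we *normalize* realizations so that $a_k=e_k$ for $k\le3$. The vectors $b_1,\dots,b_4$, the vector $a_4$, and the anchors are then rational functions of $M$.

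Assume also that $e_1,b_1,b_2$ are independent. In a given gadget, the edges $wb_1$ and $wb_2$ give $w=(s,w_2(s),w_3(s))$, where $s$ is free and $w_2,w_3$ are affine functions. The edges at $a_1,a_2,a_3$ give

$$z=(t,M_{a_2z},M_{a_3z}),\qquad z'=(M_{a_1z'},t',M_{a_3z'}),$$

with $t,t'$ free. The edges $wz$ and $wz'$ become

$$st=\nu(s),\qquad w_2(s)\,t'=\tilde\nu(s),\tag{6}$$

for affine functions $\nu$ and $\tilde\nu$.

Finally, assume that the block $\Theta$ of $M$ on $\{g_1,g_2,g_3\}\times\{z,z',u\}$ is invertible, and put $\beta=\Theta^{-1}(M_{g_iv})_{i\le3}$. The $g_i$ are then independent in every realization, so

$$v=\beta_1z+\beta_2z'+\beta_3u.\tag{7}$$

Taking the inner product with $a_4$ and using the edge $a_4u$, we get

$$L:=\langle a_4,v\rangle=\lambda_0+\lambda_1t+\lambda_2t'.\tag{8}$$

All coefficients in these equations are rational functions of $M$. They are continuous wherever the invertibility assumptions hold. We call $M$ *regular* if those assumptions hold and $\beta_3\lambda_1\nu(0)w_2(0)\ne0$ in every gadget.

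We define *reference entries* for all edges outside the label rows. The entries in step 1 are the inner products of $a_k=e_k$ $(k\le3)$ and $a_4=(1,1,1)$ with

$$b_1=(1,1,0),\quad b_2=(0,0,1),\quad b_3=(1,0,0),\quad b_4=(0,0,2).$$

In every gadget, set $\Theta=\mathbf I$ and $M_{g_iv}=M_{wb_1}=M_{wz}=M_{wz'}=1$, and set the other entries to zero. These choices give

$$w=(s,1-s,0),\qquad\nu=\tilde\nu=1,\qquad\beta=(1,1,1),\qquad L=t+t'.$$

Any $M$ with the reference entries is regular. Regularity is the non-vanishing of finitely many rational functions, so the regular $M$ form a dense open set.

**Lemma 20** *(a) For regular $M$, there is an $L_0>0$ with the following property. Whenever $|\langle a_4,v\rangle|\ge L_0$, one can choose $z,z',u,w,g_1,g_2,g_3$ so that all entries of the gadget are matched to any prescribed accuracy.*

*(b) Suppose that $M^k\to M^*$, where $M^*$ has the reference entries. Then normalized realizations of the $M^k$ cannot satisfy $L\to2$ in any gadget.*

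**Proof** (a) The function

$$s\mapsto\lambda_0+\lambda_1\frac{\nu(s)}s+\lambda_2\frac{\tilde\nu(s)}{w_2(s)}$$

has a simple pole at $0$. Near $0$, it therefore takes every real value of sufficiently large modulus. Choose $s$ where it equals $\langle a_4,v\rangle$. Define $t,t'$ by Equation 6 and $u$ by Equation 7. This matches all gadget entries outside the rows $g_i$.

Since $v\ne0$, an arbitrarily small perturbation of $z$ and $z'$ makes $v,z,z'$ independent. Recompute $u$ from Equation 7. Now $z,z',u$ are independent, so we can choose the $g_i$ to match $\Theta$ exactly. By Equation 7, they also match the entries $M_{g_iv}$. The other entries have changed arbitrarily little.

(b) By Equations 6 and 8, every normalized realization provides a real root $s$ of

$$(L-\lambda_0)\,s\,w_2(s)-\lambda_1\nu(s)w_2(s)-\lambda_2\tilde\nu(s)\,s .$$

This polynomial has degree at most two. If $L\to2$, it converges to $-2s^2+2s-1$, whose discriminant is negative. It then has no real root for large $k$, a contradiction. ■

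**Proof of Theorem 14** (i) *Suppose that $\Phi$ is false.* Choose vectors $p^*$ that represent a placement of the anchors as in Lemma 19 (b). Let $M^*$ have the reference entries, and define its label rows as follows:

- For an anchor $p$, put $M^*_{pb_l}=\langle p^*,b_l\rangle$ for $l\le3$, and $M^*_{pv_T}=\langle p^*,b_4\rangle$ for $T\ni p$.
- For any other label $p$, put $M^*_{pb_4}=1$, and $M^*_{pv_T}=1$ for $T\ni p$.

Suppose that $M^k\to M^*$ with $M^k\in\mathrm{Comp}(H)$, and take normalized realizations. The vectors $a_4^k$, $b_4^k$ and the anchors converge to their chosen values. Every other label satisfies $\langle p^k,b_4^k\rangle\to1$. Thus all label vectors are bounded away from zero, and

$$\langle p^k,\ v_T^k-b_4^k\rangle\to0\qquad\text{for }p\in T.$$

Pass to a subsequence along which every $p^k/\|p^k\|$ converges. The limits extend the placement of the anchors, so they do not form a solution. Hence some triple $T$ has three independent limit vectors. For this triple, the display implies $v_T^k-b_4^k\to0$. Then $L\to\langle a_4,b_4\rangle=2$, which contradicts Lemma 20 (b). So $M^*$ is outside the closure of $\mathrm{Comp}(H)$.

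(ii) *Suppose that $\Phi$ is true.* Starting from any $M$, we make three arbitrarily small perturbations. The later ones are small enough to preserve regularity.

First, make $M$ regular, with non-zero anchor vectors whose placement lies in the dense open set of Lemma 19 (a). Fix a solution in which every triple spans a line.

Second, perturb the entries that determine $a_4$ and $b_4$. These entries do not affect the anchors. We arrange that $a_4$ lies outside the two-dimensional span of every triple, and that $b_4$ is orthogonal to no label. We also make each entry $M_{pb_4}$ non-zero. Every non-anchor label then has a non-zero representative with $\langle p,b_4\rangle=M_{pb_4}$.

Third, let $P_T$ be the matrix whose rows are the three vectors of the triple $T$. It has rank two. Perturb $m_T=(M_{pv_T})_{p\in T}$ so that it lies outside the column space of $P_T$. Then $\mathrm{adj}(P_T)m_T$ is a non-zero vector in $\ker P_T$. Since $a_4$ is outside the row space of $P_T$,

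$$\langle a_4,\mathrm{adj}(P_T)m_T\rangle\ne0 .$$

It remains to show that the perturbed $M$ lies in the closure of $\mathrm{Comp}(H)$. The labels within each triple are distinct. We can therefore choose label vectors $p^k\to p$ for which all the matrices $P_T^k$ are invertible. Put $v_T^k=(P_T^k)^{-1}m_T$. The entries of steps 1 and 3 are matched exactly, and those of step 2 are matched in the limit. Moreover,

$$|\langle a_4,v_T^k\rangle|=\frac{|\langle a_4,\mathrm{adj}(P_T^k)m_T\rangle|}{|\det P_T^k|}\longrightarrow\infty .$$

For large $k$, Lemma 20 (a) matches the entries of every gadget to within $1/k$. Different gadgets share none of the vectors chosen in that lemma. Hence $M$ lies in the closure, and $\mathrm{Comp}(H)$ is dense. ■

## References

D. I. Bernstein, G. Blekherman, and R. Sinn. Typical and generic ranks in matrix completion. *Linear Algebra and its Applications*, 585, 2020.

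E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405, 2005.

J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. *NeurIPS*, 2024.

M. Dressler and R. Krone. Multiple typical ranks in matrix completion. arXiv:2010.09777, 2020.

M. Drton, A. Grosdos, I. Portakal, and N. Sturma. Algebraic sparse factor analysis. arXiv:2312.14762, 2023.

M. Drton and J. Yu. On a parametrization of positive semidefinite matrices with zeros. *SIAM Journal on Matrix Analysis and Applications*, 31, 2010.

Y. C. Eldar, A. Megretski, and G. C. Verghese. Designing optimal quantum detectors via semidefinite programming. *IEEE Transactions on Information Theory*, 49, 2003.

R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.

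N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346, 1988.

J. F. Rubio-Ramírez, D. F. Waggoner, and T. Zha. Structural vector autoregressions: Theory of identification and algorithms for inference. *Review of Economic Studies*, 77, 2010.

M. Saremi. Neural network parameter-optimization of Gaussian pre-marginalized directed acyclic graphs. arXiv:2309.14073, 2023.

M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. *Theory of Computing Systems*, 68, 2024. Numbering as in arXiv:2210.00571.

P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, AMS, 1991.

J. A. Wegelin, A. Packer, and T. S. Richardson. Latent models for cross-covariance. *Journal of Multivariate Analysis*, 97, 2006.
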